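# THE BERNSTEIN–VON MISES THEOREM FOR THE PROPORTIONAL HAZARD MODEL CAN FAIL WITH ORDER $(\log n)^2$ COVARIATES

Claude

*Autonomous unpublished manuscript*

Kim (2006) proved a Bernstein–von Mises theorem for the proportional hazard model with neutral to the right priors and a fixed number of covariates. We ask how many covariates can be added before the theorem for the regression coefficients breaks down. The added covariates are bounded, independent and unrelated to survival, their number is $O(n^a)$ with $a<1/2$, and the coefficients have a smooth product prior. For fair 0–1 covariates and a beta process prior with constant concentration $c<1/2$, the theorem holds below an explicit multiple of $(\log n)^2$ covariates and fails above it. Above the threshold the posterior of the baseline is inconsistent. So is the posterior of the original coefficients, whenever they are not all zero, although their partial likelihood estimator remains asymptotically normal. For $c\ge1/2$, and for gamma process priors, the theorem holds in the whole range.

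**1. Introduction.** The classical priors for the baseline in Cox's proportional hazard model [4] are the processes neutral to the right of Doksum [8]. Kalbfleisch [12] used the gamma process, Hjort [10] used the beta process, and Kim and Lee [17] computed the posterior for the general class. Kim [15] supplied the frequentist justification. Under two mild conditions on the Lévy measure, the posterior density of the regression coefficients is asymptotically normal in $L_1$ around the maximum partial likelihood estimator, and a joint Bernstein–von Mises theorem holds for the coefficients and the baseline. His conditions cover beta and gamma processes with any constant concentration, and the theorem is still used to justify such priors [11].

De Blasi and Hjort [5, 6] obtained related theorems for logistic relative risks and for competing risks. Castillo [3] treated Gaussian process priors, and Ning and Castillo [19] treated histogram priors. All of these results hold the number $p$ of covariates fixed. In regular parametric models $p$ may grow like a power of the sample size $n$; see Ghosal [9]. Katsevich [14] showed that, up to a model-dependent factor, $p^2=o(n)$ suffices in generalized linear models. Since Kim's proof compares the posterior with the log-concave partial likelihood, one might expect a polynomial range for his theorem as well.

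In this paper we show that, under Kim's conditions on the prior, the range can end at order $(\log n)^2$, and we find the exact constant. We start from a fixed proportional hazard model and add $m=O(n^a)$ independent bounded covariates with no effect on survival, where $a<1/2$. The coefficients receive a smooth product prior. Let $\mu_j$ and $\sigma_j^2$ be the means and variances of the added covariates, and put

$$K_n=\sum_{j=1}^m\mu_j^2/\sigma_j^2 .$$

For fair 0–1 covariates $K_n=m$. We define a number $\Gamma\ge0$ by a finite-dimensional maximization involving the prior and the true distribution. When $\Gamma>0$, the Bernstein–von Mises theorem for the coefficients holds below, and fails above, the threshold

$$K_n\sim\frac{q}{2\Gamma}(\log n)^2,$$

where $q$ is the probability that an observation is uncensored.

For a beta process with constant concentration $c<1/2$, we have $\Gamma>0$ at every true distribution that we consider. Above the threshold the posterior of the original coefficient vector, if that vector is not zero, concentrates away from the truth. For $c\ge1/2$, and for gamma processes, we have $\Gamma=0$ and the theorem holds throughout $m=O(n^a)$. So priors with identical limit theorems in fixed dimension tolerate very different numbers of covariates. For $c<1/2$, the same inconsistency appears in fixed dimension if the model includes an intercept with a normal prior.

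The counterexamples of Kim and Lee [16, 18] for neutral to the right priors come from irregular behavior of the Lévy density at zero. The priors here are regular at zero, and the failure comes from jumps of moderate size. The mechanism is closer to the location example of Diaconis and Freedman [7], where a discrete prior and untied data together produce a misleading marginal likelihood for a Euclidean parameter.

The main idea is as follows. The marginal likelihood is essentially the partial likelihood times a factor that measures the intensity of prior jumps of size about $1/S$, where $S$ is the total relative risk of the subjects at risk. Near the true coefficients $S$ is of order $n$, and the factor is harmless. If the coefficients bring $S$ down to order one, the log marginal likelihood can gain $n\Gamma$. A term of order $n$ appears as slack in inequality (25) of [15]; our results show that it can be real. Bringing $S$ down requires a shift of about $-\log n$ in the linear predictor. When the shift is spread optimally over the added covariates, it costs about $nq(\log n)^2/(2K_n)$ in log partial likelihood. The threshold is where gain and cost balance.

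The difficulty in proving this is that, in growing dimension, a single subject can dominate the risk sums, so no two-sided uniform law of large numbers is available. We use a monotonicity property which makes a one-sided law sufficient. For the local normal approximation we use the log-Sobolev method of Kasprzak, Giordano and Broderick [13] and Katsevich [14].

Section 2 describes the priors and the posterior. Section 3 contains the theorems and examples. Section 4 derives the theorems from five lemmas, which are proved in the Appendix.

**2. Neutral to the right priors and their jump profile.** A subject with covariate $Z\in R^p$ has a survival time $X$ with survival function $(1-F(t))^{\exp(\beta^TZ)}$. We observe $Z$, the minimum $T$ of $X$ and a censoring time, and the indicator $\delta=1(T=X)$. The data $D_n$ consist of $n$ independent copies $(T_i,\delta_i,Z_i)$. Follow-up ends at a finite time $\tau$.

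A priori, $\beta$ has density $\pi$ and is independent of $F$. The cumulative hazard function $A$ of $F$ is a pure jump process with independent increments and Lévy measure

$$\nu(dt,dx)=\frac{g_t(x)}{x}\,dx\,\lambda(t)\,dt,\qquad 0<x<1 .$$

Here $\int_0^1g_t(x)\,dx=1$, and $\lambda$ is bounded and positive on $(0,\tau)$. We always assume the two conditions of [15], uniformly in $t\in[0,\tau]$:

(C1) For some $\varsigma>0$, the function $(1-x)^{1-\varsigma}g_t(x)$ is bounded.

(C2) For some $\alpha\in(1/2,1]$ and some function $k$ bounded away from $0$ and $\infty$, we have $g_t(x)=k(t)+O(x^\alpha)$ as $x\to0$.

The restriction $\alpha\le1$ loses nothing, since a larger exponent may be replaced by $1$. For $s>0$ define

$$\Phi_t(s)=\int_0^1\bigl(1-(1-x)^s\bigr)\frac{g_t(x)}x\,dx,\qquad r_t(s)=\frac{s\,\Phi_t'(s)}{k(t)} .$$

We call $r_t$ the *jump profile* of the prior. The substitution $x=1-e^{-y}$ gives

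$$r_t(s)=s\int_0^\infty e^{-sy}u_t(y)\,dy,\qquad u_t(y)=\frac{y\,g_t(1-e^{-y})}{k(t)(e^y-1)} .\tag{1}$$

The process $-\log(1-F)$ has Lévy measure $k(t)u_t(y)y^{-1}dy\,\lambda(t)dt$. Thus $r_t(s)$ is a smoothed intensity, on the logarithmic scale, of jumps of size about $1/s$. It is normalized so that $r_t(\infty)=1$.

Write

$$w_i=e^{\beta^TZ_i},\qquad S_n(t:\beta)=\sum_{i=1}^n1(T_i\ge t)\,w_i,\qquad S_i=S_n(T_i:\beta).$$

The following result is due to Kim and Lee [17]. It is Theorem 2.1 of [15], written in terms of $\Phi_t$.

THEOREM 2.1. *Suppose that the uncensored times are distinct.*

(i) *The posterior density of $\beta$ is proportional to $e^{h_n(\beta)}\pi(\beta)$, where*

$$h_n(\beta)=\sum_{i=1}^n\delta_i\log\frac{\Phi_{T_i}(S_i)-\Phi_{T_i}(S_i-w_i)}{k(T_i)}-\rho_n(\beta),\qquad \rho_n(\beta)=\int_0^\tau\Phi_t(S_n(t:\beta))\lambda(t)\,dt .$$

(ii) *Given $\beta$ and $D_n$, the process $A$ is nondecreasing with independent increments. Its jump at an uncensored time $T_i$ has density proportional to*

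$$\bigl(1-(1-x)^{w_i}\bigr)(1-x)^{S_i-w_i}g_{T_i}(x)/x .$$

**3. Main results.** The covariate is $Z=(V,W)$, where $V\in R^d$ has fixed dimension $d\ge1$ and $W=(W^{(1)},\ldots,W^{(m)})$. Accordingly $\beta=(\gamma,\eta)$ and $p=d+m$. The true coefficient is $\beta_0=(\gamma_0,0)$. Each subject carries an infinite sequence $W^{(1)},W^{(2)},\ldots$, of which the first $m$ terms are used. The law of a subject does not depend on $n$. Except in Theorem 3.5, we assume all of the following.

(A1) $V$ is bounded and has a nonsingular covariance matrix. Also $\Pr(X>t\mid V)=\exp(-e^{\gamma_0^TV}A_0(t))$, where $A_0$ is absolutely continuous and $0<A_0(\tau)<\infty$.

(A2) The censoring time is independent of $(X,V)$, is at most $\tau$, and equals $\tau$ with positive probability.

(A3) The $W^{(j)}$ are independent of one another and of the triple formed by $X$, $V$ and the censoring time. They are uniformly bounded, with means $\mu_j$ and variances $\sigma_j^2$, and $\inf_j\sigma_j^2>0$.

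(A4) The number $m=m_n$ is nonrandom, and $p=O(n^a)$ for some $a<1/2$.

(A5) $\pi(\beta)=\prod_{j=1}^p\pi_0(\beta_j)$, where $\pi_0$ is a fixed, positive and continuously differentiable density on $R$.

Let $\hat\beta=(\hat\gamma,\hat\eta)$ maximize the log partial likelihood

$$l_n(\beta)=\sum_{i=1}^n\delta_i(\beta^TZ_i-\log S_i).$$

Put $q=\Pr(\delta=1)$, $K_n=\sum_{j\le m}\mu_j^2/\sigma_j^2$ and

$$S^0(t:\gamma)=\mathrm E\bigl(e^{\gamma^TV}1(T\ge t)\bigr),\qquad \tilde l(\gamma)=\mathrm E\bigl[\delta\bigl(\gamma^TV-\log S^0(T:\gamma)\bigr)\bigr].$$

The information matrix for $\gamma$ is $I(\gamma_0)=-\nabla^2\tilde l(\gamma_0)$. The information matrix for $\beta$ is the block diagonal matrix

$$I_n=\operatorname{diag}\bigl(I(\gamma_0),q\sigma_1^2,\ldots,q\sigma_m^2\bigr).$$

Let $f_n$ be the posterior density of $\sqrt n(\beta-\hat\beta)$, and let $\phi_n$ be the $N(0,I_n^{-1})$ density.

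The threshold is determined by the function

$$M(\gamma,\theta)=\tilde l(\gamma)-\tilde l(\gamma_0)+\mathrm E\bigl[\delta\log r_T\bigl(\theta S^0(T:\gamma)\bigr)\bigr],\qquad\gamma\in R^d,\ \theta>0,\tag{2}$$

and its supremum $\Gamma=\sup M$. Lemma 2 below shows that $0\le\Gamma<\infty$. It also shows that, when $\Gamma>0$, the set $\mathcal M$ of maximizers of $M$ is a nonempty compact subset of $R^d\times(0,\infty)$. We read $q/(2\Gamma)$ as $\infty$ when $\Gamma=0$.

THEOREM 3.1. (i) *If*

$$\limsup_{n\to\infty}\frac{K_n}{(\log n)^2}<\frac q{2\Gamma},$$

*then $\|f_n-\phi_n\|_1\to0$ with probability 1.*

(ii) *If $\Gamma>0$ and*

$$\liminf_{n\to\infty}\frac{K_n}{(\log n)^2}>\frac q{2\Gamma},\tag{3}$$

*then $\|f_n-\phi_n\|_1\to2$ with probability 1.*

The next theorem locates the posterior above the threshold. Let

$$\theta_n(\eta)=n\,\mathrm E\,e^{\eta^TW},$$

so that the true value of $\theta_n(\eta)$ is $n$.

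THEOREM 3.2. *Suppose that $\Gamma>0$ and that* (3) *holds. Then, with probability 1,*

$$\Pr\{(\gamma,\theta_n(\eta))\in\mathcal U\mid D_n\}\to1$$

*for every open set $\mathcal U\supset\mathcal M$. Moreover, there is a constant $b>0$ such that $\Pr\{A(\tau)\ge bn\mid D_n\}\to1$ with probability 1.*

This failure does not occur if the jump profile never exceeds its limit.

THEOREM 3.3. *Suppose that $\sup_sr_t(s)\le1$ for almost every $t\in[0,\tau]$ and that $K_n=o(n^{2\alpha-1})$. Then $\|f_n-\phi_n\|_1\to0$ with probability 1.*

By (A3) and (A4), the condition on $K_n$ is automatic when $\alpha\ge3/4$.

The beta process with constant concentration $c>0$ has $g_t(x)=c(1-x)^{c-1}$. It satisfies (C1) and (C2) with $\alpha=1$.

THEOREM 3.4. *Let the prior be a beta process with constant concentration $c$.*

(i) *If $c\ge1/2$, then $\|f_n-\phi_n\|_1\to0$ with probability 1.*

(ii) *If $c<1/2$, then $\Gamma>0$.*

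(iii) *If $c<1/2$ and $\gamma_0\ne0$, then no point of $\mathcal M$ has first component $\gamma_0$. Consequently, under* (3), *there is a fixed neighborhood of $\gamma_0$ whose posterior probability tends to $0$ with probability 1.*

Our last theorem concerns fixed dimension, with $W$ replaced by an intercept.

THEOREM 3.5. *Assume* (A1) *and* (A2). *Let $Z=(V,1)$, and let $\beta=(\gamma,\eta)$ have a nondegenerate normal prior on $R^{d+1}$. If $\Gamma>0$, then, with probability 1,*

$$\Pr\{(\gamma,ne^\eta)\in\mathcal U\mid D_n\}\to1$$

*for every open set $\mathcal U\supset\mathcal M$. In particular, under a beta process with constant $c<1/2$, the posterior of $\gamma$ is inconsistent at every $\gamma_0\neq0$.*

REMARK. The frequentist problem is regular on both sides of the threshold. Lemma 4 shows that $\sqrt n(\hat\gamma-\gamma_0)$ converges in law to $N(0,I(\gamma_0)^{-1})$ under (A1)–(A4). The Bayesian failure depends on where the baseline is placed. Recoding fair 0–1 covariates as $\pm1/2$ leaves the partial likelihood unchanged but makes $K_n=0$, so that Theorem 3.1(i) applies. With the 0–1 coding and $\Gamma>0$, the transition occurs at $\log n\sim(2\Gamma m/q)^{1/2}$, a sample size exponential in $\sqrt m$.

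REMARK. The condition on $r_t$ in Theorem 3.3 is necessary for its conclusion to hold at every true distribution. Suppose that it fails. By continuity in $s$, there are $s_0>0$, $\varepsilon>0$ and a set $E$ of positive measure such that $\log r_t(s_0)\ge\varepsilon$ for $t\in E$. Take $\gamma_0=0$, censor only at $\tau$, and let $A_0$ have density $x1_E$. For small $x>0$, the function $S^0(t:0)$ is uniformly close to $1$, and Lemma 1 gives $M(0,s_0)>0$. Hence $\Gamma>0$.

REMARK. The covariate $(V,1)$ satisfies condition (A4) of [15] as printed, although its information matrix is singular. That condition should be read as requiring a nonsingular covariance matrix. Theorem 3.5 shows that the distinction matters even for the identifiable coefficients.

REMARK. We do not decide the case $K_n/(\log n)^2\to q/(2\Gamma)$. Our positive results concern the posterior of $\beta$, and only for the designs in (A3). The negative results rule out any general extension, under (C1) and (C2), of the marginal or the joint theorem of [15] to dimensions of larger order than $(\log n)^2$.

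EXAMPLE 1 (Beta and Dirichlet processes). Let the concentration be a function $c(t)$ bounded away from $0$ and $\infty$. Then

$$u_t(y)=\frac{ye^{-c(t)y}}{1-e^{-y}}=e^{(1/2-c(t))y}\,\frac{y/2}{\sinh(y/2)} .\tag{4}$$

If $c(t)\ge1/2$ for all $t$, then $u_t\le1$, and so $r_t\le1$. In general $u_t(y)=1+(1/2-c(t))y+O(y^2)$ uniformly, so $r_t(s)=1+(1/2-c(t))/s+O(s^{-2})$. Since $\Pr(T\in dt,\delta=1)=S^0(t:\gamma_0)\,dA_0(t)$, we obtain

$$M(\gamma_0,\theta)=\frac1\theta\int_0^\tau\Bigl(\frac12-c(t)\Bigr)dA_0(t)+O(\theta^{-2}),\qquad\theta\to\infty .\tag{5}$$

Thus $\Gamma>0$ whenever the integral is positive.

A Dirichlet process with total mass $c_0$ and mean $F_*$ is the case $c(t)=c_0(1-F_*(t))$; see [10]. Suppose that $F_*$ has a bounded positive hazard rate on $(0,\tau)$. If $c_0(1-F_*(\tau))\ge1/2$, Theorem 3.3 applies. Otherwise (5) gives $\Gamma>0$ for some $A_0$, and for every $A_0$ if $c_0\le1/2$.

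For constant $c$ we have $ye^{-cy}\le u_t(y)\le(1+y)e^{-cy}$, so $s/(s+c)^2\le r_t(s)\le1+1/c$. Taking $(\gamma,\theta)=(\gamma_0,c)$ for the lower bound shows that $\Gamma=q\log(1/c)+O(1)$ as $c\to0$. The threshold constant $q/(2\Gamma)$ is therefore asymptotic to $1/(2\log(1/c))$. It tends to zero as the prior is made vague.

EXAMPLE 2 (Gamma process). Let $-\log(1-F)$ have Lévy measure $c(t)y^{-1}e^{-c(t)y}dy\,d\Lambda(t)$. Suppose that $c(t)$ is bounded away from $0$ and $\infty$ and that $\Lambda$ has a bounded positive density. Conditions (C1) and (C2) hold with $\alpha=1$. Here $u_t(y)=e^{-c(t)y}$ and $r_t(s)=s/(s+c(t))<1$, so Theorem 3.3 applies however small the concentration is.

**4. Proof of the main results.** The letters $b$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. The Euclidean norm is $|\cdot|$. Statements about the data hold with probability 1 for all sufficiently large $n$. We often use the fact that $p\log n=o(\sqrt n)$.

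Let $\mu=(\mu_1,\ldots,\mu_m)$, and define

$$\omega_n=\frac{K_n}{(\log n)^2},\qquad\kappa(\eta)=\log\mathrm E\,e^{\eta^T(W-\mu)},\qquad H_n(\beta)=M(\gamma,\theta_n(\eta))-q\kappa(\eta).$$

Then $\kappa\ge0$, $|\mu|^2\le CK_n\le Cp$ and

$$\log\theta_n(\eta)=\log n+\mu^T\eta+\kappa(\eta).\tag{6}$$

Also define

$$e_t(s)=\frac{s\,r_t'(s)}{r_t(s)},\qquad G_n(\beta)=\sum_{i=1}^n\delta_i\log r_{T_i}(S_i),\qquad B_n=\{\beta:|\beta-\beta_0|<n^{-1/4}\}.$$

Since $|Z_i|\le C\sqrt p$ and a positive fraction of the $T_i$ equal $\tau$,

$$\sup_{\beta\in B_n}\max_i|(\beta-\beta_0)^TZ_i|\to0,\qquad\inf_{\beta\in B_n}S_n(\tau:\beta)\ge bn .\tag{7}$$

Let $\bar Z_n(t:\beta)$ and $\Sigma_n(t:\beta)$ be the mean and covariance matrix of $Z_1,\ldots,Z_n$ under the weights $1(T_i\ge t)w_i/S_n(t:\beta)$. Put

$$J_n(\beta)=-\frac1n\nabla^2l_n(\beta)=\frac1n\sum_{i=1}^n\delta_i\Sigma_n(T_i:\beta).$$

The first two lemmas are deterministic.

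LEMMA 1. *The function $r_t(s)/s$ is decreasing in $s$. Uniformly in $t\le\tau$ and $s>0$,*

$$b\min(1,s)\le r_t(s)\le C\min(1,s),\qquad|r_t(s)-1|\le Cs^{-\alpha},\qquad|e_t(s)|\le C\min(1,s^{-\alpha}).$$

*Moreover, $\int_0^\infty u_t(y)\,dy\le C$, and there is $y_0>0$ such that $u_t\ge1/2$ on $(0,y_0]$ for all $t\le\tau$.*

LEMMA 2. (a) *For each $R$ there is $b>0$ such that*

$$\tilde l(\gamma)-\tilde l(\gamma_0)-q\kappa(\eta)\le-b|\beta-\beta_0|^2\qquad\text{for }|\beta-\beta_0|\le R .$$

(b) *$M$ is continuously differentiable and bounded above, and $\{M\ge\varepsilon\}$ is compact for every $\varepsilon>0$. As $\theta\to\infty$, $M(\gamma,\theta)\to\tilde l(\gamma)-\tilde l(\gamma_0)$ uniformly for bounded $\gamma$.*

(c) *Uniformly in $\eta\in R^m$ and in bounded $\xi\ge0$,*

$$\kappa(\eta)\ge-\xi\,\frac{\mu^T\eta}{\log n}-(1+o(1))\frac{\xi^2\omega_n}2 .$$

(d) *Suppose that $\liminf\omega_n>0$, and fix $\theta>0$. For large $n$ there are nonrandom $\eta_n$ with $|\eta_n|\le C$, $\theta_n(\eta_n)=\theta$ and $\kappa(\eta_n)=1/(2\omega_n)+o(1)$.*

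LEMMA 3. *We have $h_n=l_n+G_n+\zeta_n-\rho_n$, where for all $\beta$,*

$$0\le\zeta_n(\beta)\le C\log\frac{S_n(0:\beta)}{S_n(\tau:\beta)},\qquad0\le\rho_n(\beta)\le C\log(1+S_n(0:\beta)).\tag{8}$$

*In particular, both terms are at most $C(\log n+\sqrt p\,|\beta|)$. The oscillations of $\zeta_n$ and $\rho_n$ over $B_n$ tend to $0$. The function $l_n+G_n$ is Lipschitz on $R^p$ with constant $Cn\sqrt p$.*

LEMMA 4. (a) *On $B_n$, the eigenvalues of $J_n(\beta)$ lie in $[b,C]$, and $\sup_{t\le\tau}|\bar Z_n(t:\beta)|\le C(1+\sqrt{K_n})$.*

(b) *The estimator $\hat\beta$ exists, is unique and satisfies $|\hat\beta-\beta_0|\le C(p\log n/n)^{1/2}$. Outside $B_n$ we have $l_n(\beta)-l_n(\beta_0)\le-b\sqrt n$.*

(c) *Let $Q_n$ be the law of $\sqrt n(\beta-\hat\beta)$ when $\beta$ has density proportional to $e^{l_n}$ on $B_n$. The total variation distance between $Q_n$ and $N(0,I_n^{-1})$ tends to $0$.*

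(d) *The sampling distribution of $\sqrt n(\hat\gamma-\gamma_0)$ converges to $N(0,I(\gamma_0)^{-1})$.*

LEMMA 5. *Fix $R$. Uniformly in $|\beta-\beta_0|\le R$ and $t\le\tau$,*

$$S_n(t:\beta)\ge(1-o(1))\,\theta_n(\eta)S^0(t:\gamma),\tag{9}$$

$$l_n(\beta)-l_n(\beta_0)\le-bn|\beta-\beta_0|^2+o(n),\tag{10}$$

$$h_n(\beta)-h_n(\beta_0)\le nH_n(\beta)+o(n).\tag{11}$$

*Along any given nonrandom sequence $\beta_n^*$ in this ball,* (11) *holds with equality.*

We also use the Bakry–Émery inequality on a convex set and Herbst's consequence of it; see [2]. Let $Q$ have density proportional to $e^{-\psi}$ on an open ball, where all eigenvalues of $\nabla^2\psi$ are at least $b$. For every probability $P$ with a smooth positive density on the ball, and every function $f$ with Lipschitz constant $L$,

$$\mathrm{KL}(P\,\|\,Q)\le\frac1{2b}\,\mathrm E_P\Bigl|\nabla\log\frac{dP}{dQ}\Bigr|^2,\qquad\mathrm E_Q\,e^{f-\mathrm E_Qf}\le e^{L^2/(2b)}.\tag{12}$$

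4.1. *Two preliminary bounds.* Let $|\beta^*-\beta_0|\le R$. The cube of side $n^{-2}$ centered at $\beta^*$ has prior mass at least $(bn^{-2})^p$. By Lemma 3, $h_n$ varies by at most $C(\log n+\sqrt p)$ on this cube. Hence, for every Borel set $E$,

$$\Pr(\beta\in E\mid D_n)\le\exp\Bigl(\sup_Eh_n-h_n(\beta^*)+Cp\log n\Bigr).\tag{13}$$

Lemma 1 and (7) give

$$\sup_\beta G_n(\beta)\le Cn,\qquad|G_n(\beta_0)|\le Cn^{1-\alpha}=o(\sqrt n).\tag{14}$$

By (10) on the unit sphere about $\beta_0$ and the concavity of $l_n$, we have $l_n(\beta)-l_n(\beta_0)\le-bn|\beta-\beta_0|$ whenever $|\beta-\beta_0|\ge1$. For these $\beta$, Lemma 3 and (14) yield

$$h_n(\beta)-h_n(\beta_0)\le-bn|\beta-\beta_0|+Cn+C\sqrt p\,|\beta| .$$

We can therefore fix $R$ so large that

$$\sup_{|\beta-\beta_0|>R}h_n(\beta)-h_n(\beta_0)\le-n.\tag{15}$$

4.2. *Proof of Theorems* 3.1(i) *and* 3.3. We first show that

$$\Pr(\beta\notin B_n\mid D_n)\to0.\tag{16}$$

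By (13) with $\beta^*=\beta_0$ and by (15), it is enough to prove that

$$h_n(\beta)-h_n(\beta_0)\le-b\sqrt n\qquad\text{for }n^{-1/4}\le|\beta-\beta_0|\le R.\tag{17}$$

On this set, Lemma 3, Lemma 4(b) and (14) give

$$h_n(\beta)-h_n(\beta_0)\le-b\sqrt n+G_n(\beta)+o(\sqrt n).\tag{18}$$

Under the hypothesis of Theorem 3.3 we have $G_n\le0$, because the uncensored times have a Lebesgue density. So (17) holds in that case.

For Theorem 3.1(i), choose $\bar\omega$ with $\limsup\omega_n<\bar\omega<q/(2\Gamma)$. Then $|\mu|\le C_1\log n$ for some constant $C_1$. Choose $\varepsilon>0$ with $\alpha(1-C_1\varepsilon)>1/2$. We divide the set in (17) into three parts.

First, suppose that $|\beta-\beta_0|\le\varepsilon$. By (6) and (9), every $S_i$ is at least $bn^{1-C_1\varepsilon}$. Lemma 1 gives

$$G_n(\beta)\le Cn^{1-\alpha(1-C_1\varepsilon)}=o(\sqrt n),$$

and (18) gives the required bound.

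Second, suppose that $|\beta-\beta_0|>\varepsilon$ and $\theta_n(\eta)\ge\log n$. Parts (a) and (b) of Lemma 2 give $H_n(\beta)\le-b\varepsilon^2+o(1)$.

Third, suppose that $|\beta-\beta_0|>\varepsilon$ and $\theta_n(\eta)<\log n$. By (6), $\mu^T\eta\le-\log n+\log\log n$. Lemma 2(c) with $\xi=1/\bar\omega$ gives $\kappa(\eta)\ge1/(2\bar\omega)-o(1)$. Hence

$$H_n(\beta)\le\Gamma-\frac q{2\bar\omega}+o(1).$$

On the second and third parts, $H_n$ is thus bounded above by a negative constant, and (11) gives $h_n(\beta)-h_n(\beta_0)\le-bn$. This proves (17), and hence (16).

It remains to study the posterior conditioned on $B_n$. In both theorems $K_n=o(n^{2\alpha-1})$. On $B_n$, Lemma 1, Lemma 4(a) and (7) give

$$|\nabla G_n(\beta)|=\Bigl|\sum_i\delta_ie_{T_i}(S_i)\bar Z_n(T_i:\beta)\Bigr|\le Cn^{1-\alpha}(1+\sqrt{K_n})=o(\sqrt n).$$

So the function $h\mapsto G_n(\hat\beta+h/\sqrt n)$ has Lipschitz constant $o(1)$ on the support of $Q_n$. Let $\tilde G_n$ be this function minus its $Q_n$-mean. By Lemma 4(a), (12) applies to $Q_n$. Together with Jensen's inequality it gives

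$$\mathrm E_{Q_n}\bigl(e^{\tilde G_n}-1\bigr)^2\le\mathrm E_{Q_n}e^{2\tilde G_n}-1\to0.$$

The oscillations of $\zeta_n$ and $\rho_n$ on $B_n$ tend to zero, and that of $\log\pi$ is at most $C\sqrt p\,n^{-1/4}\to0$. The conditioned posterior of $\sqrt n(\beta-\hat\beta)$ therefore has a density with respect to $Q_n$ proportional to $e^{\tilde G_n+o(1)}$, where the $o(1)$ is uniform. Its total variation distance from $Q_n$ tends to zero. Lemma 4(c) and (16) complete the proof. □

4.3. *Proof of Theorems* 3.1(ii) *and* 3.2. Put $\Gamma_n=\Gamma-q/(2\omega_n)$. By (3), there is $\varepsilon_0>0$ such that $\Gamma_n\ge3\varepsilon_0$ for large $n$. Take $(\gamma^*,\theta^*)\in\mathcal M$, let $\eta_n$ be given by Lemma 2(d) with $\theta=\theta^*$, and put $\beta_n^*=(\gamma^*,\eta_n)$. Enlarge $R$ so that $|\beta_n^*-\beta_0|\le R$. The equality statement of Lemma 5 gives

$$h_n(\beta_n^*)-h_n(\beta_0)=n\Gamma_n+o(n).$$

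For $0<\varepsilon<\varepsilon_0$, let

$$E_n=\{\beta:h_n(\beta)-h_n(\beta_0)\ge n(\Gamma_n-\varepsilon)\}.$$

By (13) with $\beta^*=\beta_n^*$, the posterior probability of $E_n$ is at least $1-e^{-n\varepsilon/2}$. By (15), $E_n$ lies in the ball $|\beta-\beta_0|\le R$. Hence (11) gives, uniformly on $E_n$,

$$M(\gamma,\theta_n(\eta))-q\kappa(\eta)\ge\Gamma_n-\varepsilon-o(1)\ge\varepsilon_0.\tag{19}$$

Since $\kappa\ge0$ and $\{M\ge\varepsilon_0\}$ is compact, $\theta_n(\eta)\le C$ on $E_n$. By (6),

$$\mu^T\eta\le-\log n+C\qquad\text{on }E_n.\tag{20}$$

Now apply Lemma 2(c) with the bounded sequence $\xi=1/\omega_n$. It gives $\kappa(\eta)\ge1/(2\omega_n)-o(1)$ on $E_n$. Substituting this in (19), we obtain

$$M(\gamma,\theta_n(\eta))\ge\Gamma-2\varepsilon\qquad\text{on }E_n .$$

The compact sets $\{M\ge\Gamma-2\varepsilon\}$ decrease to $\mathcal M$ as $\varepsilon\downarrow0$, so they eventually lie in $\mathcal U$. This proves the first assertion of Theorem 3.2.

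On $B_n$ we have $|\mu^T\eta|\le C\sqrt p\,n^{-1/4}\to0$. By (20), $B_n$ and $E_n$ are disjoint, so the posterior probability of $B_n$ tends to $0$. By Lemma 4(c), the $N(\hat\beta,(nI_n)^{-1})$ probability of $B_n$ tends to $1$. This proves Theorem 3.1(ii).

We turn to $A(\tau)$. For $\beta\in E_n$, Lemma 3, (10) and (14) imply $G_n(\beta)\ge\varepsilon_0n$. By Lemma 1, $\log r_t(s)\le C$ for all $s$, and $\log r_t(s)\le\varepsilon_0/2$ for $s$ larger than some constant $s_0$. Hence at least $bn$ uncensored observations have $S_i\le s_0$.

Consider one such observation. By Theorem 2.1(ii), the conditional posterior density of $-\log(1-\Delta A(T_i))$ is proportional to

$$\frac{1-e^{-w_iy}}{w_iy}\,e^{-(S_i-w_i)y}\,u_{T_i}(y).$$

This function lies between $e^{-s_0y}u_{T_i}(y)$ and $u_{T_i}(y)$. By Lemma 1, the interval $[y_0/2,y_0]$ therefore has conditional probability at least $b$. Given $\beta$ and $D_n$ the jumps are independent, and their sum is at most $A(\tau)$. Chebyshev's inequality gives, for a smaller $b$, that $\Pr\{A(\tau)\ge bn\mid\beta,D_n\}\to1$ uniformly in $\beta\in E_n$. □

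4.4. *Proof of Theorem* 3.4. Part (i) follows from (4) and Theorem 3.3. Part (ii) follows from (5).

For (iii), we drop the subscript $t$ from $u$, $r$ and $e$, and first show that $r$ is strictly unimodal. By (4),

$$(\log u)''(y)=-\frac1{y^2}+\frac1{4\sinh^2(y/2)}<0 .$$

Thus $(\log u)'$ decreases strictly from $1/2-c>0$ to $-c<0$. So there is $y^*$ such that $u'>0$ on $(0,y^*)$ and $u'<0$ on $(y^*,\infty)$. Integration by parts in (1) gives $r(s)=1+\int_0^\infty e^{-sy}u'(y)\,dy$. Therefore

$$\frac d{ds}\bigl(e^{sy^*}r'(s)\bigr)=\int_0^\infty y(y-y^*)e^{-s(y-y^*)}u'(y)\,dy<0 .$$

We also have $r(0+)=0$, $r(\infty)=1$, and $r(s)>1$ for large $s$. It follows that there is $s^*\in(0,\infty)$ with $e(s)>0$ for $s<s^*$ and $e(s)<0$ for $s>s^*$.

Suppose that $(\gamma_0,\theta)\in\mathcal M$. Put $U=\gamma_0^TV$, which is nondegenerate by (A1), and define

$$\chi(t)=e\bigl(\theta S^0(t:\gamma_0)\bigr),\qquad v(t)=\gamma_0^T\nabla_\gamma\log S^0(t:\gamma_0)=\frac{\mathrm E[Ue^U\exp(-e^UA_0(t))]}{\mathrm E[e^U\exp(-e^UA_0(t))]} .$$

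The derivatives of $M$ with respect to $\log\theta$ and in the direction $\gamma_0$ vanish at $(\gamma_0,\theta)$. Also $\nabla\tilde l(\gamma_0)=0$ by Lemma 2(a). Hence

$$\mathrm E[\delta\chi(T)]=0,\qquad\mathrm E[\delta\chi(T)v(T)]=0.\tag{21}$$

The value $v(t)$ is a strictly decreasing function of $A_0(t)$. Indeed, the derivative of this function is minus the covariance of $U$ and $e^U$ under an equivalent law. Next, $S^0(t:\gamma_0)$ is nonincreasing in $t$. So there is $t^*\in[0,\tau]$ such that $\chi\le0$ before $t^*$ and $\chi\ge0$ after $t^*$. Thus

$$\chi(t)\bigl(v(t)-v(t^*)\bigr)\le0\qquad\text{for all }t\le\tau.$$

Equality requires $A_0(t)=A_0(t^*)$ or $\theta S^0(t:\gamma_0)=s^*$. Since $S^0(\cdot:\gamma_0)$ decreases strictly whenever $A_0$ increases, each condition confines $t$ to a level set of $A_0$. Such a set is $dA_0$-null because $A_0$ is continuous. Therefore

$$\mathrm E\bigl[\delta\chi(T)\bigl(v(T)-v(t^*)\bigr)\bigr]<0,$$

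which contradicts (21).

The projection of $\mathcal M$ on $R^d$ is thus a compact set that does not contain $\gamma_0$. The last assertion follows from Theorem 3.2. □

4.5. *Proof of Theorem* 3.5. Put $\theta=ne^\eta$. The partial likelihood does not depend on $\eta$, and

$$S_n(t:\beta)=\theta\cdot\frac1n\sum_i1(T_i\ge t)e^{\gamma^TV_i}=(1+o(1))\,\theta S^0(t:\gamma)\tag{22}$$

uniformly in $t\le\tau$, $\theta>0$ and bounded $\gamma$, by the uniform strong law in fixed dimension. The decomposition of $h_n$ and the bounds (8) hold for any design. Here they give $0\le\zeta_n\le C(\log n+|\gamma|)$, $\rho_n\ge0$ and $h_n(\beta_0)=l_n(\beta_0)+o(n)$.

Apply (10) with $m=0$. Since $G_n\le Cn$, the argument for (15) gives an $R$ such that $h_n(\beta)-h_n(\beta_0)\le-n$ whenever $|\gamma-\gamma_0|>R$, for every $\eta$. Take $R$ so large that $|\gamma-\gamma_0|<R$ on $\mathcal M$.

Now let $|\gamma-\gamma_0|\le R$. By (22) and Lemma 1, for a sufficiently large constant $\Theta$ we have $G_n\le n\Gamma/4$ whenever $\theta\notin[1/\Theta,\Theta]$. For these $\theta$, (10) gives $h_n(\beta)-h_n(\beta_0)\le n\Gamma/2$.

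The remaining values of $(\gamma,\theta)$ form a compact set, which we may assume contains $\mathcal M$ in its interior. On this set $\rho_n=O(1)$. By (22), the boundedness of $e_t$ and the uniform strong law,

$$\frac{h_n(\beta)-h_n(\beta_0)}n\to M(\gamma,\theta)$$

uniformly there.

Given $\mathcal U$, there is therefore an $\varepsilon>0$ with two properties. First, $h_n(\beta)-h_n(\beta_0)\le n(\Gamma-2\varepsilon)$ whenever $(\gamma,\theta)\notin\mathcal U$. Second, $h_n(\beta)-h_n(\beta_0)\ge n(\Gamma-\varepsilon)$ when $(\gamma,\theta)$ lies in a fixed small neighborhood of a point of $\mathcal M$. On that neighborhood $\eta=-\log n+O(1)$, so its prior mass is at least $e^{-C(\log n)^2}$. The posterior probability that $(\gamma,\theta)\notin\mathcal U$ is thus at most $e^{-n\varepsilon+C(\log n)^2}$.

The last assertion follows from the properties of $\Gamma$ and $\mathcal M$ in Theorem 3.4, which do not involve $W$ or $\pi$. □

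## APPENDIX: PROOF OF LEMMAS IN SECTION 4

We use one standard concentration bound. If $(T_i,Y_i)$ are independent and identically distributed with $|Y_i|\le y$, then

$$\Pr\Bigl\{\sup_t\Bigl|\frac1n\sum_i1(T_i\ge t)Y_i-\mathrm E[1(T_1\ge t)Y_1]\Bigr|>x\Bigr\}\le Ce^{-bnx^2/y^2}\tag{23}$$

with absolute constants. Indeed, symmetrization and the maximal inequality for partial sums bound the mean of the supremum by $Cy/\sqrt n$. The bounded differences inequality then gives (23).

We also use an elementary comparison. If two probabilities satisfy $P'\ge xP$ for a constant $x>0$, then every variance under $P'$ is at least $x$ times the corresponding variance under $P$.

PROOF OF LEMMA 1. Condition (C1) gives $u_t(y)\le C(1+y)e^{-\varsigma y}$. So $u_t$ and its integral are uniformly bounded. Condition (C2) gives $|u_t(y)-1|\le Cy^\alpha$ for small $y$, and hence for all $y$. This provides $y_0$.

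By (1), $r_t(s)/s$ is decreasing, $|r_t(s)-1|\le Cs^{-\alpha}$, and

$$\tfrac12(1-e^{-sy_0})\le r_t(s)\le C\min(1,s).$$

Finally,

$$s\,r_t'(s)=s\int_0^\infty(1-sy)e^{-sy}u_t(y)\,dy .$$

This is at most $Cs$ in absolute value. Since $\int_0^\infty(1-sy)e^{-sy}dy=0$, we may replace $u_t$ by $u_t-1$, which gives the bound $Cs^{-\alpha}$. Dividing by $r_t(s)$ gives the bound on $e_t$. □

PROOF OF LEMMA 2. (a) Reweight the law of $V$ by a density proportional to $e^{\gamma^TV}\Pr(T\ge t\mid V)$. Let $\bar V(t:\gamma)$ and $\Sigma(t:\gamma)$ be the resulting mean and covariance matrix. Then

$$\nabla\tilde l(\gamma)=\mathrm E[\delta(V-\bar V(T:\gamma))],\qquad-\nabla^2\tilde l(\gamma)=\mathrm E[\delta\,\Sigma(T:\gamma)] .$$

For bounded $f$ we have

$$\mathrm E[\delta f(T,V)]=\int_0^\tau\mathrm E\bigl[f(t,V)e^{\gamma_0^TV}1(T\ge t)\bigr]dA_0(t),$$

so $\nabla\tilde l(\gamma_0)=0$. For $t\le\tau$ and bounded $\gamma$, the reweighting density is bounded below. Hence the eigenvalues of $\Sigma(t:\gamma)$ lie in $[b,C]$. So $\tilde l$ is concave, and strongly concave on bounded sets.

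The function $\kappa$ is the sum of the cumulant generating functions of the variables $W^{(j)}-\mu_j$. Each vanishes with its first derivative at $0$. Its second derivative at $x$ is a reweighted variance, and is at least $e^{-C|x|}\sigma_j^2$. Hence $\kappa(\eta)\ge b|\eta|^2$ for $|\eta|\le R$.

(b) Differentiability follows from Lemma 1 and dominated convergence. We have $M(\gamma,\theta)\le\tilde l(\gamma)-\tilde l(\gamma_0)+C$. By (a) and concavity, $\tilde l\le\tilde l(\gamma_0)$, and $\tilde l(\gamma)\to-\infty$ as $|\gamma|\to\infty$. For bounded $\gamma$, $S^0(t:\gamma)$ lies in $[b,C]$. By Lemma 1, the last term of (2) then tends uniformly to $-\infty$ as $\theta\to0$ and to $0$ as $\theta\to\infty$. These facts give all the assertions.

(c) Fix $j$. Put $Y=W^{(j)}-\mu_j$, $y=-\xi\mu_j/\log n$ and $D=1+yY/\sigma_j^2$. For large $n$, $D$ is a positive probability density, and $\mathrm E(DY)=y$. Jensen's inequality under this density gives

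$$\log\mathrm Ee^{\eta_jY}\ge\eta_jy-\mathrm E(D\log D)=\eta_jy-(1+O(|y|))\frac{y^2}{2\sigma_j^2}.$$

The error term is uniform in $j$ by (A3). Now sum over $j$.

(d) Let $\eta$ have coordinates $-x\mu_j/\sigma_j^2$, where $0\le x\le2\log n/K_n$. The upper endpoint tends to $0$. Hence

$$\mu^T\eta=-xK_n,\qquad\kappa(\eta)=(1+o(1))\,x^2K_n/2,\qquad|\eta|^2\le Cx^2K_n\le C/\omega_n\le C .$$

By (6), as $x$ runs through its interval, $\log\theta_n(\eta)$ moves continuously from $\log n$ to $-\log n+O(1)$. So it equals $\log\theta$ for some $x$, and this $x$ satisfies $xK_n=\log n+O(1)$. The formula for $\kappa(\eta_n)$ follows. □

PROOF OF LEMMA 3. With probability 1 the uncensored times are distinct and less than $\tau$, and eventually some $T_i$ equals $\tau$. For an uncensored $i$, put $x_i=w_i/S_i<1$. Since $\Phi_t'(s)=k(t)r_t(s)/s$,

$$\frac{\Phi_{T_i}(S_i)-\Phi_{T_i}(S_i-w_i)}{k(T_i)}=x_i\,r_{T_i}(S_i)\,e^{\zeta_{ni}},\qquad e^{\zeta_{ni}}=\int_0^1\frac{r_{T_i}(S_i(1-zx_i))}{(1-zx_i)\,r_{T_i}(S_i)}\,dz .$$

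This gives the decomposition, with $\zeta_n$ the sum of the $\zeta_{ni}$ over uncensored $i$. By Lemma 1 the integrand lies between $1$ and $(1-x_i)^{-C}$. Hence

$$0\le\zeta_{ni}\le C\log\frac{S_i}{S_i-w_i}.$$

The intervals $(S_i-w_i,S_i]$ for uncensored $i$ are disjoint and lie in $[S_n(\tau:\beta),S_n(0:\beta)]$. Summing gives the first bound in (8). The second follows from

$$\Phi_t(s)=k(t)\int_0^sr_t(z)\,\frac{dz}z\le C\log(1+s).$$

On $B_n$, (7) gives $S_i\ge bn$ and $x_i\le C/n$. By the bound on $e_t$, $\zeta_{ni}=x_i/2+O(n^{-1-\alpha})$. The sum of the $x_i$ is bounded, and by (7) each $x_i$ varies over $B_n$ by a factor $1+o(1)$, uniformly in $i$. So the oscillation of $\zeta_n$ tends to $0$. The same holds for $\rho_n$, because $\Phi_t(s)$ is uniformly Lipschitz in $\log s$ and $\log S_n(t:\beta)$ varies by $o(1)$ on $B_n$.

Finally, the gradient of $l_n+G_n$ is

$$\sum_i\delta_i\bigl[Z_i+(e_{T_i}(S_i)-1)\bar Z_n(T_i:\beta)\bigr],$$

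whose norm is at most $Cn\sqrt p$. □

PROOF OF LEMMA 4. Let $\epsilon_n=(\log n/n)^{1/2}$, so that $p\epsilon_n\to0$. Apply (23), with $x$ a large multiple of $\epsilon_n$, to $e^{\gamma_0^TV}$ and to its products with one or two coordinates of $Z$. There are $O(p^2)$ such variables, all uniformly bounded. By the Borel–Cantelli lemma, uniformly in $t\le\tau$ and over all entries,

$$\bar Z_n(t:\beta_0)=(\bar V(t:\gamma_0),\mu)+O(\epsilon_n),$$

$$\Sigma_n(t:\beta_0)=\operatorname{diag}\bigl(\Sigma(t:\gamma_0),\sigma_1^2,\ldots,\sigma_m^2\bigr)+O(\epsilon_n).$$

Substitute these in $\nabla l_n(\beta_0)/n$ and $J_n(\beta_0)$. The leading terms are averages of independent bounded variables, with means $0$ and $I_n$, respectively. Hoeffding's inequality gives, again uniformly over entries,

$$\nabla l_n(\beta_0)/n=O(\epsilon_n),\qquad J_n(\beta_0)-I_n=O(\epsilon_n).\tag{24}$$

(a) Since $p\epsilon_n\to0$, the eigenvalues of $\Sigma_n(t:\beta_0)$ lie in $[b,C]$. Let $x=\max_i|(\beta'-\beta)^TZ_i|$. The weights at $\beta$ and $\beta'$ differ by factors between $e^{-2x}$ and $e^{2x}$, so

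$$e^{-2x}\Sigma_n(t:\beta)\le\Sigma_n(t:\beta')\le e^{2x}\Sigma_n(t:\beta).\tag{25}$$

By (7), the eigenvalues of $\Sigma_n(t:\beta)$ lie in $[b,C]$ throughout $B_n$. The same then holds for $J_n(\beta)$. Since $\Sigma_n$ is the derivative of $\bar Z_n$ in $\beta$, we also have $|\bar Z_n(t:\beta)|\le C+|\mu|$ on $B_n$.

(b) On the closure of $B_n$, (24) and (a) give

$$l_n(\beta)-l_n(\beta_0)\le Cn\sqrt p\,\epsilon_n|\beta-\beta_0|-bn|\beta-\beta_0|^2 .$$

Since $\sqrt p\,\epsilon_n=o(n^{-1/4})$, the right side is at most $-b\sqrt n$ on the boundary of $B_n$. By concavity the same bound holds outside $B_n$. So $l_n$ has a unique maximizer, it lies in $B_n$, and the display gives $|\hat\beta-\beta_0|\le C\sqrt p\,\epsilon_n$.

(c) Let $z,z'\in R^p$. The derivative in the direction $z'$ of the $j$th coordinate of $\Sigma_n(t:\beta)z$ is the weighted mixed third central moment of $Z^{(j)}$, $z^TZ$ and $z'^TZ$. The coordinate $Z^{(j)}$ is bounded. By the Cauchy–Schwarz inequality and the eigenvalue bound for $\Sigma_n$, this moment is at most $C|z||z'|$ in absolute value on $B_n$. Together with (24) and (b), this shows that for $\beta$ on the segment from $\beta_0$ to $\hat\beta$,

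$$\text{every row of }J_n(\beta)-I_n\text{ has norm at most }C\sqrt p\,\epsilon_n.\tag{26}$$

In particular, the Frobenius norm of $J_n(\hat\beta)-I_n$ is at most $Cp\epsilon_n\to0$. Both matrices have eigenvalues in $[b,C]$. Hence the Kullback–Leibler divergence between $N_n=N(0,J_n(\hat\beta)^{-1})$ and $N(0,I_n^{-1})$ tends to $0$. By Pinsker's inequality it remains to compare $N_n$ with $Q_n$.

The ball $\Omega_n=\sqrt n(B_n-\hat\beta)$ contains the ball of radius $n^{1/4}/2$ about $0$. So $N_n(\Omega_n^c)\le Cp/\sqrt n\to0$. Let $P_n$ be $N_n$ conditioned on $\Omega_n$. For $h\in\Omega_n$,

$$\nabla\log\frac{dP_n}{dQ_n}(h)=\int_0^1\bigl[J_n(\hat\beta+xh/\sqrt n)-J_n(\hat\beta)\bigr]h\,dx .$$

By (7) and (25), the norm of this vector is at most $Cn^{-1/2}|h|\max_i|h^TZ_i|$.

Given the data, each $h^TZ_i$ is centered normal under $N_n$, with variance at most $Cp$. Hence

$$\mathrm E_{N_n}\max_i|h^TZ_i|^4\le C(p\log n)^2,\qquad\mathrm E_{N_n}|h|^4\le Cp^2 .$$

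By (12) and the Cauchy–Schwarz inequality,

$$\mathrm{KL}(P_n\,\|\,Q_n)\le Cp^2\log n/n\to0 .$$

Pinsker's inequality proves (c).

(d) Expand $\nabla l_n(\hat\beta)=0$ about $\beta_0$, keep the first $d$ coordinates, and use (26). This gives

$$n^{-1/2}\nabla_\gamma l_n(\beta_0)=I(\gamma_0)\sqrt n(\hat\gamma-\gamma_0)+O(p\log n/\sqrt n).$$

The left side is the normalized partial likelihood score of the fixed-dimensional model with covariate $V$ alone. It converges in law to $N(0,I(\gamma_0))$ by Andersen and Gill [1]. □

PROOF OF LEMMA 5. Let $Y(\beta)=\exp(\gamma^TV+\eta^T(W-\mu))$. By Hoeffding's lemma, each moment of $Y(\beta)$ is bounded uniformly in $n$ and in $|\beta-\beta_0|\le R$. For the same reason $\kappa(\eta)\le C$. We have

$$S_n(t:\beta)=e^{\mu^T\eta}\sum_i1(T_i\ge t)Y_i(\beta),\qquad\mathrm E[1(T\ge t)Y(\beta)]=e^{\kappa(\eta)}S^0(t:\gamma)\ge b .$$

Put $Y'(\beta)=\min(Y(\beta),n^{1/4})$. Replacing $Y$ by $Y'$ changes the expectation by at most $Cn^{-1/4}$. The function $Y'$ is Lipschitz in $\beta$ with constant $Cn^{1/4}\sqrt p$, and the ball has a net of mesh $1/n$ with at most $e^{Cp\log n}$ points. By (23), the probability of a deviation larger than $\varepsilon$ at some point of the net is at most $C\exp(Cp\log n-b\varepsilon^2\sqrt n)$. This is summable by (A4). Hence

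$$\frac1n\sum_i1(T_i\ge t)Y_i'(\beta)=(1+o(1))\,e^{\kappa(\eta)}S^0(t:\gamma)$$

uniformly in $t$ and $\beta$. Since $Y\ge Y'$, (9) follows from (6).

For a nonrandom sequence $\beta_n^*$, the twelfth moment bound gives

$$\Pr\Bigl\{\max_{i\le n}Y_i(\beta_n^*)>n^{1/4}\Bigr\}\le Cn^{-2}.$$

So the truncation is eventually inactive at $\beta_n^*$, and (9) holds there with equality.

Now write

$$l_n(\beta)+G_n(\beta)=\sum_i\delta_i\Bigl[\beta^TZ_i+\log\frac{r_{T_i}(S_i)}{S_i}\Bigr].$$

By Lemma 1, $\log(r_t(s)/s)$ is decreasing in $s$ and uniformly Lipschitz in $\log s$. So the lower bound (9) gives an upper bound for this sum, even though $r_t$ itself need not be monotone. With $q_n=\sum_i\delta_i$, we obtain from (6) and (9) that

$$\begin{aligned}l_n(\beta)+G_n(\beta)\le{}&-q_n\log n-q_n\kappa(\eta)+\eta^T\sum_i\delta_i(W_i-\mu)\\&+\sum_i\delta_i\Bigl[\gamma^TV_i-\log S^0(T_i:\gamma)+\log r_{T_i}\bigl(\theta_n(\eta)S^0(T_i:\gamma)\bigr)\Bigr]+o(n),\end{aligned}\tag{27}$$

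with equality at $\beta_n^*$.

We have $q_n/n\to q$. Hoeffding's inequality, applied to each coordinate, gives

$$\Bigl|\sum_i\delta_i(W_i-\mu)\Bigr|\le C(np\log n)^{1/2}=o(n).$$

The last sum in (27) depends on $\beta$ only through the $d+1$ numbers $(\gamma,\log\theta_n(\eta))$, and $|\log\theta_n(\eta)|\le Cn^{1/4}$ by (6). By Lemma 1, its terms are bounded by $Cn^{1/4}$ and are uniformly Lipschitz in these numbers. Hoeffding's inequality on a net of polynomial size shows that the sum differs from its expectation by $o(n)$, uniformly. Thus

$$l_n(\beta)+G_n(\beta)\le-q_n\log n+n\tilde l(\gamma_0)+nH_n(\beta)+o(n),$$

with equality at $\beta_n^*$.

In particular, equality holds at $\beta_0$, where $H_n(\beta_0)=M(\gamma_0,n)\to0$. By Lemma 3, $h_n-l_n-G_n=o(n)$ uniformly on the ball. Subtracting the relation at $\beta_0$ proves (11) and the equality statement.

The same argument with $r_t$ replaced by $1$ gives

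$$l_n(\beta)-l_n(\beta_0)\le n\bigl[\tilde l(\gamma)-\tilde l(\gamma_0)-q\kappa(\eta)\bigr]+o(n).$$

Now (10) follows from Lemma 2(a). □
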